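# Sensitivity of Convex Vector Programs under Gaussian Perturbations: Sharp Bounds through Intrinsic Volumes

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how strongly the optimal objective vector of a convex vector program can react to the right-hand side, when the scalarizing weight and the right-hand side receive independent Gaussian perturbations. Optimal solutions and Lagrange multipliers are assumed to exist on open sets of data, and no smoothness is required. Consider the event that the objective vector and the multiplier lie in two given bounded convex sets. The integral over this event of the sum of the squared $k\times k$ minors of the sensitivity matrix is at most $(2\pi)^{-k}$ times the product of the $k$-th intrinsic volumes of the two sets. For finitely many parameters, this is the exact supremum over all programs. In arbitrary Banach spaces, the $k$-th singular value of the sensitivity matrix is almost surely $o(1/k)$, and this rate cannot be improved even in Hilbert spaces.

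**Keywords** Convex optimization · Sensitivity analysis · Monotone map · Intrinsic volume · Singular value

**Mathematics Subject Classification** 90C31 · 90C29 · 90C25 · 52A39 · 47H05

## 1 Introduction

The subject of this paper is the rate at which the Pareto optimal points of a convex vector program move when its right-hand side is modified. Formulas for derivatives of the efficient set go back to Tanino [1] and are still being refined (see, for instance, [2]). Such formulas identify a derivative at a given point. Our question is how large it can be.

One way of following an efficient point is to fix a positive functional $T$, called a weight, and to consider the set $\Upsilon_T(b)$ of objective vectors that minimize $T$ when the right-hand side is $b$ [3, 4]. The Lagrange multiplier governs the weighted sum of the objectives, but not the exchanges among them. García and Melguizo Padial [5] computed the circatangent derivative of $\Upsilon_T$, expressing these exchanges through the derivative of a dual solution map, which they assume to be tangentially regular, among other conditions. They close their paper by proposing to study sensitivity when $T$ is allowed to vary. We take up that problem for real-valued $T$.

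Letting $T$ vary is what makes a general estimate possible. For a single weight, an optimal objective can be an arbitrary continuous function of $b$ (Example 4.1). For almost every weight, however, the optimal objective vector is unique, even without convexity [6]. For convex programs in finite dimension it is also differentiable at almost every pair $(T,b)$, by a theorem of Mignot [7] (see also [8]). We denote its derivative with respect to $b$ by $-G$ and call $G$ the sensitivity matrix. The circatangent derivative cannot play this role, since it may be empty in all non-zero directions on an open set of data (Example 4.2).

Suppose that $T$ and $b$ depend affinely on two independent standard Gaussian sequences, finite or infinite, and that solutions and multipliers exist on open sets of weights and right-hand sides. Express $G$, the optimal objective vector $y$ and the multiplier $\mu$ in the coordinates given by the perturbation. If $\Delta_k(G)$ is the sum of the squared $k\times k$ minors of $G$, we prove that

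$$\mathbb E\big[\Delta_k(G)\,\mathbf 1_{\{y\in K,\ \mu\in M\}}\big]\le(2\pi)^{-k}\,\mathcal V_k(K)\,\mathcal V_k(M)$$

for all closed bounded convex sets $K$ and $M$, where $\mathcal V_k$ is the $k$-th intrinsic volume. No curvature or condition number of the program appears. With finitely many parameters, the right-hand side is the exact worst case for every $K$, $M$ and $k$, and linear programs approach it.

Using all the orders $k$ together determines the worst-case decay of the singular values of $G$. In any Banach spaces, the $k$-th one is almost surely $o(1/k)$. Conversely, every sequence that is $o(1/k)$ is eventually dominated, almost surely, by the singular values for some program in Hilbert spaces.

The closest estimates that we know are the following. Alberti and Ambrosio [9] proved that the minors of the derivative of a monotone map are locally integrable. This yields the local finiteness of our integrals in finite dimension, with constants that depend on the dimension. Colesanti [10] bounded the integrals of the symmetric functions of the Hessian of a Lipschitz convex function by quermassintegrals. That argument concerns a semidefinite matrix, whereas $G$ is the off-diagonal block of an indefinite Hessian and is not bounded pointwise by the diagonal blocks. Probabilistic analyses of convex programs usually randomize the constraint matrix [11, 12], which here stays fixed and arbitrary. It also stays fixed in [13], where a mean width enters a bound on the number of simplex pivots. Our proof adapts the method of Alesker, Dar and Milman [14], who obtain mixed volumes by expanding the Jacobian of a sum of gradient maps.

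Section 2 fixes the setting and states the results that we quote. Section 3 proves an inequality for monotone maps, Theorem 3.1. Section 4 contains the main results: the bound and its exactness are Theorems 4.1 and 4.2, and the decay law and its optimality are Theorems 4.3 and 4.4.

## 2 Notation and Preliminaries

Let $X$, $Y$ and $Z$ be real Banach spaces, with $Y$ and $Z$ ordered by closed convex cones $Y_+$ and $Z_+$. These cones may have empty interior, or even be $\{0\}$, so that equality constraints and scalar programs with a variable linear cost are covered. Given a convex set $D\subset X$ and maps $f:D\to Y$ and $g:D\to Z$, convex for these orders, we study

$$\text{Min } f(x)\quad\text{s.t. } x\in D,\ g(x)\le b.\tag{1}$$

A *weight* is a functional $T\in Y^*$ that is strictly positive on $Y_+\setminus\{0\}$. The function

$$v(T,b):=\inf\{Tf(x):x\in D,\ g(x)\le b\}$$

is concave in $T$ and convex in $b$. A feasible $x$ attaining this infimum is a *$T$-optimal solution*, and $\Upsilon_T(b)$ is the set of the corresponding vectors $f(x)$. Each of them is Pareto minimal and satisfies

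$$v(T',b)\le v(T,b)+(T'-T)f(x)\quad\text{for all }T'.\tag{2}$$

A *Lagrange $T$-multiplier* is a functional $L\in Z^*$, non-negative on $Z_+$, such that $v(T,b)\le Tf(x)+L(g(x)-b)$ for all $x\in D$. When $v(T,b)$ is finite, this is equivalent to

$$v(T,b')\ge v(T,b)-L(b'-b)\quad\text{for all }b'\in Z.\tag{3}$$

Let $\mathcal T$ be a Banach space continuously embedded in $Y^*$, for instance $Y^*$ itself. Let $U\subset\mathcal T$ be an open set of weights, and let $V\subset Z$ be open. Our hypothesis on the program is the following.

**(H)** For every $(T,b)\in U\times V$, Problem (1) has a $T$-optimal solution and a Lagrange $T$-multiplier.

The multiplier exists automatically if $v(T,\cdot)$ is finite and locally bounded above on $V$. In particular, the first half of (H) implies the second if $\dim Z<\infty$, or if $Z_+$ has interior points as in [5].

A *perturbation scheme* of size $(p,m)$, with $p,m\in\mathbb N\cup\{\infty\}$, consists of the maps

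$$T(\xi):=T_0+\sum_{i=1}^p\xi_iT_i,\qquad b(\eta):=b_0+\sum_{j=1}^m\eta_jb_j,$$

where $T_i\in\mathcal T$ and $b_j\in Z$. Probabilities refer to independent standard normal variables $\xi_i,\eta_j$. Infinite series are required to converge almost surely in the norms of $\mathcal T$ and $Z$; they then converge in mean square as well [15]. We write $\ell_2^p$ for $\mathbb R^p$ if $p<\infty$, and for $\ell_2$ otherwise.

A map $F$ from a subset of $\mathbb R^n$ to $\mathbb R^n$, possibly set-valued, is *monotone* if $\langle a-a',z-z'\rangle\ge0$ whenever $a\in F(z)$ and $a'\in F(z')$. We use three known facts.

- **(M1)** A continuous monotone map defined on all of $\mathbb R^n$ has convex fibres, and its range lies between a convex set and the closure of that set [16, Chapter 12].
- **(M2)** If a monotone map $F$ has non-empty values on an open set, then at almost every point $z$ of that set it is single-valued and differentiable. That is, for some matrix $F'(z)$, all the elements of $F(z+h)$ are $F(z)+F'(z)h+o(|h|)$, uniformly [7, 9].
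- **(M3)** A monotone map from a subset of $\mathbb R^n$ into a non-empty compact convex set $C$ extends to a monotone map from $\mathbb R^n$ into $C$. The Debrunner–Flor theorem [17] adds one point to the domain, and Zorn's lemma does the rest.

For non-empty compact convex sets $C_1,\dots,C_r\subset\mathbb R^n$, the volume of $t_1C_1+\dots+t_rC_r$ is a polynomial in $t_1,\dots,t_r\ge0$. Its coefficients, which are multiples of the mixed volumes, increase with each $C_i$ [18, Section 5.1]. We define $\mathcal V_k(K;P)$ by

$$\operatorname{vol}(P+tK)=\sum_{k=0}^n\mathcal V_k(K;P)\,t^k.$$

If $P$ is a ball of radius $r$, then $\mathcal V_k(K;P)=\kappa_{n-k}r^{n-k}\mathcal V_k(K)$, where $\kappa_d$ is the volume of the unit ball of $\mathbb R^d$ and $\mathcal V_k(K)$ is the $k$-th *intrinsic volume*. It is continuous in $K$ and invariant under isometries. For a polytope,

$$\mathcal V_k(K)=\sum_E\operatorname{vol}_k(E)\,\alpha(E),\tag{4}$$

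where $E$ runs over the $k$-dimensional faces, and $\alpha(E)$ is the standard Gaussian measure of the normal cone at $E$ within its linear span [18, Section 4.2]. The *Gaussian width* $w(K):=\mathbb E\max_{y\in K}\langle\xi,y\rangle$ equals $(2\pi)^{-1/2}\mathcal V_1(K)$, and the Chevet–McMullen inequality [19] reads

$$(2\pi)^{-k/2}\,\mathcal V_k(K)\le w(K)^k/k!.\tag{5}$$

For a closed bounded convex set $K\subset\ell_2$, we define $\mathcal V_k(K)$ and $w(K)$ as the suprema of their values on the projections of $K$ onto the first $n$ coordinates. Then (5) remains true.

The singular values of a matrix or compact operator $G$ are $s_1(G)\ge s_2(G)\ge\cdots$, and $\Delta_k(G)$ is the sum of the squares of its $k\times k$ minors. Thus $\Delta_1(G)$ is the squared Hilbert–Schmidt norm. When it is finite, $\Delta_k(G)$ is the $k$-th elementary symmetric function of the numbers $s_i(G)^2$, whence

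$$s_k(G)^{2k}\le\Delta_k(G).\tag{6}$$

Let $W$ be an $n\times N$ matrix, $n\le N$, with independent standard normal entries. Then [20, Theorem II.13]

$$\mathbb P\big(s_n(W)<\sqrt N-\sqrt n-t\big)\le e^{-t^2/2}\qquad(t>0).\tag{7}$$

If $N=n$, there are absolute constants $C_1,c_1>0$ such that [21, 22]

$$\mathbb P\big(s_{n+1-k}(W)>C_1k/\sqrt n\big)\le C_1e^{-c_1k}\qquad(1\le k\le n).\tag{8}$$

Finally, $d$ belongs to the circatangent derivative $C\Upsilon_T(b,y)(u)$ if, for all sequences $h_n\downarrow0$ and $(\beta_n,y_n)\to(b,y)$ in the graph of $\Upsilon_T$, there are $(u_n,d_n)\to(u,d)$ with $y_n+h_nd_n\in\Upsilon_T(\beta_n+h_nu_n)$. For the contingent derivative $D\Upsilon_T(b,y)(u)$, this is required only for $(\beta_n,y_n)=(b,y)$ and some sequence $h_n\downarrow0$.

## 3 A Mixed Volume Inequality for Monotone Maps

In this section $p$ and $m$ are finite, $n=p+m$ and $1\le k\le\min\{p,m\}$. For an $n\times n$ matrix $H$, let $N_k(H)$ be the sum of the principal minors that use exactly $k$ of the first $p$ indices and exactly $k$ of the last $m$. Our aim is to bound the integral of $N_k(F')$ for a monotone map $F$.

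A square matrix $H$ is *accretive* if $\langle Hz,z\rangle\ge0$ for all $z$. Derivatives of monotone maps are accretive, and so are principal submatrices of accretive matrices.

**Lemma 3.1** *Let $H$ be accretive and $H^a:=(H-H^\top)/2$.*

*(i) $\det H\ge\det H^a\ge0$.*

*(ii) Let $H$ have order $n$, and let $R$ and $R'$ be symmetric positive semidefinite matrices of orders $p$ and $m$. Then the polynomial $\det(H+sR\oplus tR')$ has non-negative coefficients. If $R$ and $R'$ are identity matrices, the coefficient of $s^{p-k}t^{m-k}$ is $N_k(H)$.*

*Proof* (i) By continuity, we may suppose that $S:=H-H^a$ is positive definite. The matrix $J:=S^{-1/2}H^aS^{-1/2}$ is skew-symmetric; let $\pm\mathrm i\theta_r$ be its non-zero eigenvalues. Then $\det(\mathrm{Id}+J)=\prod_r(1+\theta_r^2)$, while $\det J$ is either $\prod_r\theta_r^2$ or $0$. It remains to multiply by $\det S$.

(ii) An orthogonal change of coordinates in each block makes $R$ and $R'$ diagonal and keeps $H$ accretive. Both assertions then follow from (i) and the expansion

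$$\det(H+\operatorname{diag}(d_i))=\sum_{I\subset\{1,\dots,n\}}\det H_{II}\prod_{i\notin I}d_i.\qquad\square$$

Write $\mathcal R(F)$ for the closure of the range of $F$. The additivity in the next lemma is a simple case of the Brézis–Haraux theorem [23].

**Lemma 3.2** *Let $F,\tilde F:\mathbb R^n\to\mathbb R^n$ be bounded, Lipschitz and monotone. Then $\mathcal R(F)$ is convex,*

$$\mathcal R(F+\tilde F)=\mathcal R(F)+\mathcal R(\tilde F),\qquad\text{and}\qquad\int_{\mathbb R^n}\det F'=\operatorname{vol}\mathcal R(F).$$

*Proof* By (M1), $\mathcal R(F)$ is convex and has the same volume as the range of $F$. Fix $u\in\mathbb R^n$. The function $t\mapsto\langle F(tu),u\rangle$ is bounded and non-decreasing. Moreover, $\langle F(tu)-F(z),u-z/t\rangle\ge0$ for all $z$ and all $t>0$. Letting $t\to\infty$, we obtain

$$\sup_z\langle F(z),u\rangle=\lim_{t\to\infty}\langle F(tu),u\rangle.$$

Hence the support function of $\mathcal R(F)$ is additive in $F$.

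The area formula, applied on balls, shows that the fibre $F^{-1}(a)$ is countable for almost every $a$. Being convex, it then has at most one point. Since $\det F'\ge0$, the area formula on $\mathbb R^n$ gives the last identity. $\square$

**Theorem 3.1** *Let $K,P\subset\mathbb R^p$ and $M,Q\subset\mathbb R^m$ be non-empty compact convex sets, and let $F:\mathbb R^n\to K\times M$ be monotone. Then*

$$\int_{P\times Q}N_k(F')\le\mathcal V_k(K;P)\,\mathcal V_k(M;Q).$$

*Proof* Suppose first that $F$ is Lipschitz. Let $\pi_P$ and $\pi_Q$ be the nearest point projections onto $P$ and $Q$. They are Lipschitz gradients of convex functions, so their derivatives are almost everywhere symmetric and positive semidefinite. For $s,t\ge0$, put

$$F_{s,t}(\xi,\eta):=F(\xi,\eta)+s\,(\pi_P(\xi),0)+t\,(0,\pi_Q(\eta)).$$

The three summands are bounded, Lipschitz and monotone. By Lemma 3.2,

$$\int_{\mathbb R^n}\det F_{s,t}'=\operatorname{vol}\big(\mathcal R(F)+s(P\times\{0\})+t(\{0\}\times Q)\big).\tag{9}$$

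By Lemma 3.1, $\det F'_{s,t}=\sum_{i,j}c_{ij}s^it^j$ almost everywhere, with measurable functions $c_{ij}\ge0$. They are integrable, by (9) with $s=t=1$. Thus both sides of (9) are polynomials, and their coefficients agree.

Since $\mathcal R(F)\subset K\times M$, the monotonicity of mixed volumes bounds each coefficient on the right of (9) by the corresponding coefficient of

$$\operatorname{vol}\big((K+sP)\times(M+tQ)\big)=\operatorname{vol}(K+sP)\operatorname{vol}(M+tQ).$$

In particular,

$$\int_{\mathbb R^n}c_{p-k,m-k}\le\mathcal V_k(K;P)\,\mathcal V_k(M;Q).$$

In the interior of $P\times Q$ both projections are the identity, so $c_{p-k,m-k}=N_k(F')$ there. Elsewhere $c_{p-k,m-k}\ge0$, and the inequality follows.

A general $F$ is measurable by (M2). Its mollifications $F_\varepsilon$ are Lipschitz, monotone and take values in $K\times M$. Furthermore, $F_\varepsilon'\to F'$ wherever $F$ is differentiable. As $N_k(F'_\varepsilon)\ge0$, Fatou's lemma completes the proof. $\square$

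## 4 Sensitivity Analysis

Throughout this section (H) holds and a perturbation scheme of size $(p,m)$ is given. The indices $i$ and $j$ never exceed $p$ and $m$, respectively.

**Definition 4.1** A pair $(T,b)\in U\times V$ is *regular* if, for every $n\in\mathbb N$, the function

$$(\xi,\eta)\mapsto v\Big(T+\sum_{i\le n}\xi_iT_i,\ b+\sum_{j\le n}\eta_jb_j\Big)\tag{10}$$

equals $q_n(\xi,\eta)+o(|\xi|^2+|\eta|^2)$ near the origin, for a polynomial $q_n$ of degree at most two. In that case we set, for any $n\ge i,j$,

$$y_i:=\partial_{\xi_i}q_n(0),\qquad\mu_j:=-\partial_{\eta_j}q_n(0),\qquad G_{ij}:=-\partial_{\xi_i}\partial_{\eta_j}q_n,$$

and we call $G=(G_{ij})$ the *sensitivity matrix*.

The next lemma explains these quantities. In finite dimension it is essentially known [7, 8].

**Lemma 4.1** *(i) Let $(T,b)$ be regular. Then $T_if(x)=y_i$ and $L(b_j)=\mu_j$ for every $T$-optimal solution $x$ and every Lagrange $T$-multiplier $L$. If $x_h$ and $L_h$ are any solution and multiplier for the data in (10), with $h=(\xi,\eta)$, then for $i,j\le n$,*

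$$T_if(x_h)=\partial_{\xi_i}q_n(h)+o(|h|),\qquad L_h(b_j)=-\partial_{\eta_j}q_n(h)+o(|h|).\tag{11}$$

*(ii) Almost surely on the event $(T(\xi),b(\eta))\in U\times V$, this pair is regular.*

*Proof* (i) Let $\hat v$ be the function (10). By (2), for small $\rho>0$ the number $T_if(x_h)$ lies between the forward and the backward difference quotients of $\hat v$ at $h$, taken in the variable $\xi_i$ with step $\rho$. For $h=0$, let $\rho\to0$. For $h\ne0$, take $\rho=\delta|h|$ with $0<\delta<1$. Both quotients are then

$$\partial_{\xi_i}q_n(h)+O(\delta|h|)+\delta^{-1}o(|h|),$$

and $\delta$ is arbitrary. The multipliers are treated in the same way, using (3).

(ii) Let $x,L$ and $x',L'$ be solutions and multipliers for $(T,b)$ and $(T',b')$. By (2) and (3),

$$v(T',b')-L'(b-b')\le v(T',b)\le v(T,b)+(T'-T)f(x).$$

Adding the symmetric inequality, we get

$$(T-T')(f(x)-f(x'))+(L-L')(b-b')\le0.\tag{12}$$

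Suppose first that $p$ and $m$ are finite, and let $O$ be the open set of parameters with $(T(\xi),b(\eta))\in U\times V$. Assign to each point of $O$ all the vectors $-\big((T_if(x))_i,(L(b_j))_j\big)$ formed with its solutions and multipliers. By (H) and (12), this is a monotone map with non-empty values.

The concave-convex function $\hat v(\xi,\eta):=v(T(\xi),b(\eta))$ is locally Lipschitz on $O$ [24, Theorem 35.1]. Where its gradient exists, it equals $\big((T_if(x))_i,-(L(b_j))_j\big)$, by (2) and (3). Hence, by (M2), the gradient has a first order expansion at almost every point of $O$. Integrating along almost every ray from such a point, and using continuity, gives a second order expansion of $\hat v$.

In general, $v$ is separately continuous on $U\times V$, since a finite lower semicontinuous convex function on an open subset of a Banach space is continuous. So $v$ is Borel on the separable subspaces that carry the scheme. Regularity can be tested on rational increments, and $y_i,\mu_j,G_{ij}$ are limits of difference quotients. Therefore the regular set and these functions are Borel. Now, for each $n$, condition on the variables of index greater than $n$ and apply the finite case. $\square$

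**Remark 4.1** By (11), $-G_{ij}$ is the derivative of the optimal value of the criterion $T_if$ when $b$ moves in the direction $b_j$. At the same time, $G_{ij}$ is the derivative of the price $L(b_j)$ when $T$ moves in the direction $T_i$. If $Y=\mathbb R^p$, $Z=\mathbb R^m$ and the scheme uses the canonical bases, then at a regular pair

$$\Upsilon_T(b)=\{y\},\qquad D\Upsilon_T(b,y)(u)=\{-Gu\},\qquad TG=L.$$

The last identity comes from differentiating $v(T,b)=T\Upsilon_T(b)$. In particular, the formula of [5, Theorem 4.2] takes the value $\{-Gu\}$ whenever it applies at a regular pair.

For non-empty closed bounded convex sets $K\subset\ell_2^p$ and $M\subset\ell_2^m$, let $\Omega(K,M)$ be the set of $(\xi,\eta)$ such that $(T(\xi),b(\eta))$ is regular, $y\in K$ and $\mu\in M$.

**Theorem 4.1** *Assume (H), and let $k$ be a positive integer with $k\le\min\{p,m\}$.*

*(i) If $p,m<\infty$, then for all non-empty compact convex sets $P\subset\mathbb R^p$ and $Q\subset\mathbb R^m$,*

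$$\int_{\Omega(K,M)\cap(P\times Q)}\Delta_k(G)\,d\xi\,d\eta\le\mathcal V_k(-K;P)\,\mathcal V_k(-M;Q).$$

*(ii) For all $p,m\le\infty$,*

$$\mathbb E\big[\Delta_k(G)\,\mathbf 1_{\Omega(K,M)}\big]\le\frac{\mathcal V_k(K)\,\mathcal V_k(M)}{(2\pi)^k}\le\frac{\big(w(K)\,w(M)\big)^k}{(k!)^2}.\tag{13}$$

*Proof* (i) Write $\Omega=\Omega(K,M)$. By (12), the map $-(y,\mu)$ is monotone on $\Omega$. By (M3), it has a monotone extension $F:\mathbb R^{p+m}\to(-K)\times(-M)$. Almost every point of $\Omega$ is a density point of $\Omega$ at which $F$ is differentiable. At such a point, (11) forces

$$F'=\begin{pmatrix}S&G\\-G^\top&S'\end{pmatrix}$$

with $S$ and $S'$ symmetric. Choose a set $I$ of $k$ rows and a set $J$ of $k$ columns of $G$. The skew-symmetric part of the corresponding principal submatrix of $F'$ has determinant

$$\det\begin{pmatrix}0&G_{IJ}\\-G_{IJ}^\top&0\end{pmatrix}=(\det G_{IJ})^2.$$

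By Lemma 3.1(i), $\Delta_k(G)\le N_k(F')$ almost everywhere on $\Omega$. Since $N_k(F')\ge0$ almost everywhere, Theorem 3.1 gives (i).

(ii) Let $p,m<\infty$. The standard Gaussian density of $\mathbb R^p$ is

$$\gamma_p(\xi)=(2\pi)^{-p/2}\int_0^\infty\mathbf 1_{\{|\xi|\le r\}}\,re^{-r^2/2}\,dr.$$

Integrating the same identity in dimension $p-k$ shows that

$$(2\pi)^{-p/2}\int_0^\infty\kappa_{p-k}r^{p-k}\,re^{-r^2/2}\,dr=(2\pi)^{-k/2}.$$

Apply (i) to two centred balls and integrate over both radii. This gives the first inequality in (13).

In general, fix $n\ge k$ and condition on the variables of index greater than $n$. What remains is a finite scheme, whose sensitivity matrix is the corner $G^{(n)}=(G_{ij})_{i,j\le n}$. The finite case, applied to the projections of $K$ and $M$, gives the bound for $\Delta_k(G^{(n)})$. Since $\Delta_k(G^{(n)})\uparrow\Delta_k(G)$, monotone convergence applies. The second inequality in (13) is (5). $\square$

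**Remark 4.2** For finite $p$ and $m$, the matrix $G$ accounts for the whole variation of $y$ with $\eta$. Indeed, near a given point of $O$ the pair $(y,\mu)$ is bounded, so for large $K$ and $M$ the extension $F$ equals $(-\nabla_\xi\hat v,\nabla_\eta\hat v)$ almost everywhere there. Lemma 3.1 and Theorem 3.1 with $k=1$, applied to $F_\varepsilon$, bound the mixed derivatives of the mollifications of $\hat v$ locally in $L^2$. These converge almost everywhere to $-G$. Hence $\partial_\eta y=-G$ in the sense of distributions.

We next show that the first bound in (13) cannot be lowered for any pair of sets.

**Theorem 4.2** *Let $p,m<\infty$, let $K\subset\mathbb R^p$ and $M\subset\mathbb R^m$ be non-empty compact convex sets, and let $0<\delta<1$. There are a finite-dimensional linear vector program with the usual orders, satisfying (H), and a scheme of size $(p,m)$ such that*

$$\mathbb E\big[\Delta_k(G)\,\mathbf 1_{\Omega(K,M)}\big]\ge(1-\delta)\,\frac{\mathcal V_k(K)\,\mathcal V_k(M)}{(2\pi)^k}\qquad\text{for all }1\le k\le\min\{p,m\}.$$

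*Proof* Approximating from inside, we may suppose that $K$ and $M$ are polytopes. Let $a_1,\dots,a_N$ be the vertices of $M$. For a face $E$, let $\Pi_E$ be the orthogonal projection onto the linear space $\vec E$ parallel to $E$. Choose an $m\times p$ matrix $A$ such that

$$A_{EE'}:=\Pi_{E'}A|_{\vec E}:\vec E\to\vec E'$$

is invertible for all faces $E$ of $K$ and $E'$ of $M$ of the same positive dimension. This excludes only the zeros of finitely many non-zero polynomials.

For $\varepsilon>0$, take $D=\mathbb R\times K$, $V=Z=\mathbb R^N$ with its usual order, and

$$f(t,x)=(t,x),\qquad g(t,x)=\big(\langle a_r,\varepsilon Ax\rangle-t\big)_{r=1}^N.$$

For the moment let $Y_+=\mathbb R_+\times\{0\}$, and let $U$ be the set of all weights. Then (H) holds. For the scheme $T(\xi)=(1,\xi)$, $b(\eta)=(\langle a_r,\eta\rangle)_r$, the value is

$$\min_{x\in K}\max_{a\in M}\ \langle\xi,x\rangle+\langle a,\varepsilon Ax-\eta\rangle.$$

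If $(x,a)$ is a saddle point, then $x$ is a supergradient of the value in $\xi$, and $-a$ is a subgradient in $\eta$. Thus, at a regular pair, the saddle point is unique and equals $(y,\mu)$. In particular, $\Omega(K,M)$ has probability one.

Fix $k$-dimensional faces $E$ and $E'$, with normal cones $\mathcal N$ and $\mathcal N'$. Let $(x,a,\nu,\nu')$ range over the relative interior of $E\times E'\times\mathcal N\times\mathcal N'$, and put

$$\xi=-\nu-\varepsilon A^\top a,\qquad\eta=\varepsilon Ax-\nu'.\tag{14}$$

These equations say that $(x,a)$ is a saddle point for $(\xi,\eta)$. Since $\Pi_E\xi=-\varepsilon\Pi_EA^\top a$ and $\Pi_{E'}\eta=\varepsilon\Pi_{E'}Ax$, the affine map (14) is block triangular, with absolute Jacobian $\varepsilon^{2k}(\det A_{EE'})^2$. Its image is therefore an open set $\mathcal C_{EE'}$. On this set,

$$G=-\varepsilon^{-1}A_{EE'}^{-1}\Pi_{E'},\qquad\Delta_k(G)=\varepsilon^{-2k}(\det A_{EE'})^{-2}.$$

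The Jacobian cancels $\Delta_k(G)$ exactly, so that

$$\mathbb E\big[\Delta_k(G)\mathbf 1_{\mathcal C_{EE'}}\big]=\int_{E\times E'\times\mathcal N\times\mathcal N'}\gamma_p(\nu+\varepsilon A^\top a)\,\gamma_m(\nu'-\varepsilon Ax).$$

By Fatou's lemma, the lower limit of this integral as $\varepsilon\to0$ is at least

$$(2\pi)^{-k}\operatorname{vol}_k(E)\,\alpha(E)\operatorname{vol}_k(E')\,\alpha(E').$$

Different sets $\mathcal C_{EE'}$ have no regular point in common, by uniqueness of the saddle point. Summing over $E,E'$ and using (4), we obtain the desired inequalities, with $\delta/2$ in place of $\delta$, for small $\varepsilon$.

To obtain the usual order on $Y=\mathbb R^{1+p}$, replace $f$ by $(t-R\sum_ix_i,\,x)$ and $T(\xi)$ by $(1,R+\xi_1,\dots,R+\xi_p)$, and let $U$ be the open positive orthant. The function $T(\xi)f$ is unchanged, and $T(\xi)\in U$ when all $\xi_i>-R$. By monotone convergence, it suffices to take $R$ large. $\square$

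We now pass from minors to singular values.

**Theorem 4.3** *Assume (H).*

*(i) If $w(K)$ and $w(M)$ are finite, then $G$ is almost surely Hilbert–Schmidt on $\Omega(K,M)$, and for all $k\ge1$ and $t>0$,*

$$\mathbb P\Big(\Omega(K,M)\cap\Big\{s_k(G)>\frac{3t\sqrt{w(K)\,w(M)}}{k}\Big\}\Big)\le t^{-2k}.\tag{15}$$

*(ii) Almost surely on the event $(T(\xi),b(\eta))\in U\times V$, the matrix $G$ defines a compact operator from $\ell_2^m$ to $\ell_2^p$ with*

$$\lim_{k\to\infty}k\,s_k(G)=0.$$

*Proof* (i) The first assertion is (13) with $k=1$. The second follows from (6), (13), Markov's inequality and $k!\ge(k/3)^k$.

(ii) Adding zero vectors to the scheme if necessary, suppose that $p=m=\infty$. For $n\ge0$, define

$$K_n:=\{(\varphi(T_i))_{i>n}:\varphi\in\mathcal T^*,\ \|\varphi\|\le1\},\qquad M_0:=\{(L(b_j))_{j\ge1}:L\in Z^*,\ \|L\|\le1\}.$$

These convex sets are bounded in $\ell_2$, because $\sum_{i\ge1}\varphi(T_i)^2\le\mathbb E\|\sum_{i\ge1}\xi_iT_i\|^2$, and likewise for $L$. They are closed by the weak* compactness of dual balls. Since the series converge in mean square,

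$$w(M_0)=\mathbb E\Big\|\sum_{j\ge1}\eta_jb_j\Big\|<\infty,\qquad w(K_n)=\mathbb E\Big\|\sum_{i>n}\xi_iT_i\Big\|\longrightarrow0.$$

Evaluation at $f(x)$ is a continuous functional on $\mathcal T$. Hence, by Lemma 4.1, the events $\Omega_r:=\Omega(rK_0,rM_0)$, $r\in\mathbb N$, cover the event in the statement up to a null set. On each of them $G$ is almost surely Hilbert–Schmidt.

Let $G^{[n]}$ be $G$ without its first $n$ rows. Conditionally on $\xi_1,\dots,\xi_n$, it is the sensitivity matrix of the scheme with directions $(T_i)_{i>n}$ and $(b_j)_{j\ge1}$. Apply (15) to that scheme, with $t=2$ and the sets $rK_n$ and $rM_0$. The Borel–Cantelli lemma and the inequality $s_{k+n}(G)\le s_k(G^{[n]})$ give, almost surely on $\Omega_r$,

$$\limsup_{k\to\infty}k\,s_k(G)\le6r\sqrt{w(K_n)\,w(M_0)}.$$

Let $n\to\infty$. $\square$

The programs of Theorem 4.2 reach the bound on events of small probability, so they do not show that this rate is optimal. For that we need a second construction. Given an $n\times2n$ matrix $A$ and a set $I$ of $n$ column indices, let $A_I$ be the corresponding square submatrix. If $AA^\top=\mathrm{Id}$, the numbers $(\det A_I)^2$ add up to one, by the Cauchy–Binet formula; they form a determinantal measure [25].

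**Lemma 4.2** *There are $c_0>0$ and integers $k(\delta)$, $\delta>0$, with the following property. For every $n\ge k(\delta)$ there is an $n\times2n$ matrix $A$ with $AA^\top=\mathrm{Id}$ such that*

$$\sum_{I\in\mathcal G}(\det A_I)^2\ge1-\delta,$$

*where $\mathcal G$ is the family of sets $I$ for which $A_I$ is invertible and $s_k(A_I^{-1})\ge c_0n/k$ whenever $k(\delta)\le k\le n$.*

*Proof* Choose a pair $(W,I)$ at random, with density proportional to $(\det W_I)^2$ with respect to the product of the standard Gaussian measure on $n\times2n$ matrices and the counting measure. Put $A:=(WW^\top)^{-1/2}W$. By the Cauchy–Binet formula, the conditional probability of $I$ given $W$ is $(\det A_I)^2$, and the law of $W$ is the Gaussian measure reweighted by $\det WW^\top$.

The Wishart density of order $n$ with $N$ degrees of freedom is proportional to $(\det S)^{(N-n-1)/2}e^{-\operatorname{tr}S/2}$. Reweighting it by $\det S$ adds two degrees of freedom. Hence the singular values of $W$ are distributed as those of an $n\times(2n+2)$ Gaussian matrix. Similarly, those of $W_I$ are distributed as those of the first $n$ rows of a square Gaussian matrix of order $n+2$.

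By (7), $s_n(W)\ge\sqrt n/5$ except with probability $e^{-n/50}$. Deleting rows does not increase singular values. So (8), with $n+2$ and $k+2$ in place of $n$ and $k$, gives $s_{n+1-k}(W_I)\le3C_1k/\sqrt n$ except with probability $C_1e^{-c_1k}$. When both estimates hold,

$$s_k(A_I^{-1})=\frac1{s_{n+1-k}(A_I)}\ge\frac{s_n(W)}{s_{n+1-k}(W_I)}\ge\frac{n}{15C_1k}.$$

Take $c_0=1/(15C_1)$, and $k(\delta)$ so large that $e^{-k(\delta)/50}+\sum_{k\ge k(\delta)}C_1e^{-c_1k}<\delta$. Then $\mathbb P(I\notin\mathcal G)<\delta$, so the conditional probability of this event is less than $\delta$ for some $W$. $\square$

**Theorem 4.4** *Let $\varepsilon_k>0$ and $\varepsilon_k\to0$. There are a Problem (1) in separable Hilbert spaces, with linear equality constraints and with $Y_+$ a half-line, which satisfies (H), and a perturbation scheme such that, almost surely, $(T(\xi),b(\eta))\in U\times V$ and*

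$$s_k(G)\ge\varepsilon_k/k\qquad\text{for all sufficiently large }k.$$

*In particular, $G$ may almost surely fail to be of trace class.*

*Proof* We first construct one finite-dimensional block. Let $A$ be an $n\times2n$ matrix with $AA^\top=\mathrm{Id}$, and let $\phi_h$ be the piecewise linear interpolant of $t^2/2$ at the points of $h\mathbb Z$. Consider

$$\text{Min }\sum_{i=1}^{2n}\phi_h(x_i)+\langle c,x\rangle\quad\text{s.t. }Ax=b,\tag{16}$$

where $c$ and $b$ have independent $N(0,\sigma^2)$ coordinates. Let $\Pi:=A^\top A$ and $\Pi':=\mathrm{Id}-\Pi$, which are complementary orthogonal projections. The vector $z:=A^\top b-\Pi'c$ has law $N(0,\sigma^2\mathrm{Id})$.

For each $I$ with $A_I$ invertible, let $C_I$ be the set of points $\Pi x+\Pi'u$ with

$$0<x_i<1,\ \ u_i=\tfrac12\quad(i\in I),\qquad\qquad x_i=0,\ \ |u_i|<\tfrac12\quad(i\notin I).$$

These parallelepipeds are the cells of the oblique tiling known from quasicrystal theory [26]. Complete $A$ to an orthogonal matrix by adding rows $A'$. Complementary minors of an orthogonal matrix have equal absolute values, so $C_I$ is open and

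$$\operatorname{vol}C_I=|\det A_I|\,|\det A'_{I^c}|=(\det A_I)^2.$$

Suppose that $z\in h(a+C_I)$ with $a\in\mathbb Z^{2n}$, and put $\bar x:=h(a+x)$ and $\bar u:=h(a+u)$. Then $z=\Pi\bar x+\Pi'\bar u$, whence $A\bar x=b$ and $\Pi'(\bar u+c)=0$. Since $\bar u_i\in\partial\phi_h(\bar x_i)$, the point $\bar x$ solves (16). Its coordinates outside $I$ are locally constant, and therefore

$$\partial\bar x_I/\partial b=A_I^{-1}.\tag{17}$$

Different pairs $(I,a)$ produce different solutions, while the solution is almost surely unique by Lemma 4.1. Hence the open sets $a+C_I$ are pairwise disjoint. As $h\to0$, the law of $z/h$ modulo $\mathbb Z^{2n}$ tends to the uniform law in total variation. Consequently,

$$\lim_{h\to0}\mathbb P\big(z\in h(\mathbb Z^{2n}+C_I)\big)=(\det A_I)^2.\tag{18}$$

We now assemble the blocks. Choose integers $k_1<k_2<\cdots$ such that $k_r\ge k(2^{-r})$ and $\varepsilon_k\le c_02^{-r}$ for $k\ge k_r$. Put

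$$n_r:=k_{r+1},\qquad\sigma_r^2:=2^{-r}/n_r.$$

Let $A_r$ and $\mathcal G_r$ be given by Lemma 4.2 for $n=n_r$ and $\delta=2^{-r}$. By (18), there is $h_r\in(0,\sigma_r]$ such that, in the block with data $A_r,\sigma_r,h_r$, the event

$$\mathcal E_r:=\{z\in h_r(\mathbb Z^{2n_r}+C_I)\text{ for some }I\in\mathcal G_r\}$$

has probability at least $1-2^{1-r}$.

Take the Hilbert sums $D=X=\bigoplus_r\mathbb R^{2n_r}$ and $V=Z=\bigoplus_r\mathbb R^{n_r}$, with $Z_+=\{0\}$ and $g=\bigoplus_rA_r$. Let $Y=\mathbb R\times X$, $Y_+=\mathbb R_+\times\{0\}$ and

$$f(x)=(\Phi(x),x),\qquad\Phi(x):=\sum_{r,i}\phi_{h_r}(x_{r,i}).$$

Let $U$ be the set of all weights. Since $0\le\phi_h(t)-t^2/2\le h^2/8$, the convex function $\Phi$ differs from $\|x\|^2/2$ by a bounded amount. It is thus continuous and coercive. Moreover, $g^*b$ is feasible. So optimal solutions exist, $v(T,\cdot)$ is locally bounded above, and (H) holds.

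Use the scheme with $T_0=(1,0)$ and $b_0=0$ whose directions, in the $r$-th blocks of $X$ and $Z$, are the coordinate vectors multiplied by $\sigma_r$. The series converge because $\sum_rn_r\sigma_r^2<\infty$, and $T(\xi)\in U$. The scalarized program splits into the blocks (16). At a regular pair in $\mathcal E_r$, (11) and (17) show that $-\sigma_r^2(A_r)_I^{-1}$ is a submatrix of $G$ for some $I\in\mathcal G_r$. Therefore

$$s_k(G)\ge\frac{c_0n_r\sigma_r^2}{k}=\frac{c_02^{-r}}k\ge\frac{\varepsilon_k}k\qquad(k_r\le k\le k_{r+1}).$$

By the Borel–Cantelli lemma, almost surely $\mathcal E_r$ occurs for all large $r$. For the last assertion, take $\varepsilon_k=1/\log(k+1)$. $\square$

Our first example shows that the perturbation of the weight cannot be omitted.

**Example 4.1** Let $\psi:[0,3]\to\mathbb R$ be continuous, and let $D$ be the convex hull of $\{(z,(3-z)^2,\psi(z)):0\le z\le3\}$. Take $f(z,t,x)=(t-x,x)$, $g(z,t,x)=z$, $V=(1,2)$ and $T=(1,1)$, with the usual orders. Feasible points satisfy $t\ge(3-z)^2\ge(3-b)^2$. By strict convexity, equality holds throughout only at $(b,(3-b)^2,\psi(b))$. Thus

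$$\Upsilon_T(b)=\{((3-b)^2-\psi(b),\ \psi(b))\}.$$

This map may be nowhere differentiable, although the value and the multiplier are polynomials in $b$.

The second example shows that perturbing the weight does not make the circatangent derivative informative.

**Example 4.2** There is a program with two objectives and one inequality constraint, satisfying (H) with $U$ and $V$ non-empty, such that $C\Upsilon_T(b,y)(u)=\emptyset$ for all $(T,b)\in U\times V$, $y\in\Upsilon_T(b)$ and $u\ne0$.

*Proof* Choose $\psi_n\in C^2(\mathbb R)$ with $\psi_n(0)=\psi_n'(0)=0$, such that $\psi_n''\ge0$ has period $1/n$, maximum $4^n$ and mean $2^{-n}$. On $[0,1]\times[0,3]$, put

$$q(\xi,z):=\sum_{n\ge1}\psi_n(z+3^{-n}\xi)-\xi^2-6z.$$

Since $0\le\psi_n'\le5\cdot2^{-n}$ on $[0,4]$, the function $q$ is $C^1$, and it is convex and strictly decreasing in $z$. It is concave in $\xi$ because $\sum_n(4/9)^n<2$. Take $D=\mathbb R\times[0,3]$, $V=(1,2)$ and

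$$f(x,z)=\Big(\max_{0\le\xi\le1}\big(q(\xi,z)-\xi x\big),\ x\Big),\qquad g(x,z)=z.$$

Let $U$ consist of the positive multiples of the weights $T=(1,\xi)$, $0<\xi<1$. We have $Tf(x,z)\ge q(\xi,z)$, with equality exactly when $x=\partial_\xi q(\xi,z)$. So the only $T$-optimal solution is $(x(b),b)$, where

$$x(b)=\sum_n3^{-n}\psi_n'(b+3^{-n}\xi)-2\xi,$$

and $\Upsilon_T$ is continuous. Choose $\beta_n\to b$ with $\psi_n''(\beta_n+3^{-n}\xi)=4^n$. Choose also $h_n\downarrow0$ such that $\psi_n''\ge4^n/2$ within distance $2|u|h_n$ of $\beta_n+3^{-n}\xi$. All the summands of $x(\cdot)$ are non-decreasing. Hence, if $u_n\to u$, then for large $n$,

$$\frac{|x(\beta_n+h_nu_n)-x(\beta_n)|}{h_n}\ge\frac{|u_n|}2\Big(\frac43\Big)^n\longrightarrow\infty.\qquad\square$$

We close the section with linear programs in standard form, for which $G$ is given by the inverse of the optimal basis.

**Corollary 4.1** *Let $A$ be any $m\times n$ matrix of rank $m$. Let $c\sim N(\bar c,\sigma^2\mathrm{Id})$ and $b\sim N(\bar b,\tau^2\mathrm{Id})$ be independent, with $\sigma,\tau>0$. Let $\mathcal E$ be the event that $\min\{\langle c,x\rangle:Ax=b,\ x\ge0\}$ has primal and dual optimal solutions of $\ell_1$-norm at most $R$ and $R'$, respectively. Almost surely on $\mathcal E$, the optimal basis $I$ is unique, and for $1\le k\le m$ and $t>0$,*

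$$\mathbb P\bigg(\mathcal E\cap\bigg\{s_k(A_I^{-1})>\frac{3t}k\sqrt{\frac{2RR'\log(2n)}{\sigma\tau}}\bigg\}\bigg)\le t^{-2k}.$$

*Proof* Take $D=\mathbb R^n_+$, $f(x)=x$, $g(x)=Ax$, and both cones equal to $\{0\}$. Let $U$ and $V$ be the interiors of $A^\top\mathbb R^m+\mathbb R^n_+$ and $A\mathbb R^n_+$. Then (H) holds, and $U\times V$ contains almost all solvable data. Outside finitely many hyperplanes, the optimal basis is unique and locally constant. In the scheme $c=\bar c+\sigma\xi$, $b=\bar b+\tau\eta$, we have $y=\sigma x$ and $\mu=\tau L$, where $-L$ is the dual solution. The matrix $G$ is $-\sigma\tau A_I^{-1}$ completed with zero rows. Apply (15) to the $\ell_1$-balls of radii $\sigma R$ and $\tau R'$, using $\mathbb E\max_{i\le n}|\xi_i|\le\sqrt{2\log(2n)}$ and $m\le n$. $\square$

## 5 Conclusions

We have studied the sensitivity of a convex vector program when the weight varies together with the right-hand side. Under independent Gaussian perturbations, and assuming only (H), the minors of the sensitivity matrix are bounded in mean square by the intrinsic volumes of the sets where the objective vector and the multiplier lie. For finitely many parameters, Theorems 4.1 and 4.2 give the exact worst case in every order. In Banach spaces, Theorems 4.3 and 4.4 identify $o(1/k)$ as the optimal almost sure rate of decay of the singular values. Thus, almost surely, only $o(1/\varepsilon)$ singular directions of the right-hand side move the objectives at a rate greater than $\varepsilon$ as $\varepsilon\to0$, even with infinitely many objectives and constraints.

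The weights considered here are real-valued, and in infinite dimension the derivatives are taken in the coordinates of the perturbation scheme. It remains to be seen whether similar estimates hold for the vector-valued maps $T$ admitted in [3–5]. We also leave open the exact worst case in Theorem 4.1(i) for general sets $P$ and $Q$.

## References

1. Tanino, T.: Stability and sensitivity analysis in convex vector optimization. SIAM J. Control Optim. **26**, 521–536 (1988)
2. An, D.T.V., Tung, L.T.: Sensitivity analysis in parametric convex vector optimization. arXiv:2306.06947 (2023)
3. Balbás, A., Jiménez Guerra, P.: Sensitivity analysis for convex multiobjective programming in abstract spaces. J. Math. Anal. Appl. **202**, 645–658 (1996)
4. Jiménez Guerra, P., Melguizo, M.A., Muñoz, M.J.: Sensitivity analysis in convex programming. Comput. Math. Appl. **58**, 1239–1246 (2009)
5. García, F., Melguizo Padial, M.A.: Sensitivity analysis in convex optimization through the circatangent derivative. J. Optim. Theory Appl. **165**, 420–438 (2015)
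6. Klemenc, J., Scagliotti, A.: Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493 (2026)
7. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
8. Rockafellar, R.T.: Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincaré Anal. Non Linéaire **2**, 167–184 (1985)
9. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
10. Colesanti, A.: A Steiner type formula for convex functions. Mathematika **44**, 195–214 (1997)
11. Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)
12. Amelunxen, D., Bürgisser, P.: Intrinsic volumes of symmetric cones and applications in convex programming. Math. Program. **149**, 105–130 (2015)
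13. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613 (2025)
14. Alesker, S., Dar, S., Milman, V.: A remarkable measure preserving diffeomorphism between two convex bodies in $\mathbb R^n$. Geom. Dedicata **74**, 201–212 (1999)
15. Ledoux, M., Talagrand, M.: Probability in Banach Spaces. Springer, Berlin (1991)
16. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
17. Debrunner, H., Flor, P.: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445–447 (1964)
18. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
19. McMullen, P.: Inequalities between intrinsic volumes. Monatsh. Math. **111**, 47–53 (1991)
20. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
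21. Szarek, S.J.: Condition numbers of random matrices. J. Complexity **7**, 131–149 (1991)
22. Wei, F.: Upper bound for intermediate singular values of random matrices. J. Math. Anal. Appl. **445**, 1530–1547 (2017)
23. Brézis, H., Haraux, A.: Image d'une somme d'opérateurs monotones et applications. Israel J. Math. **23**, 165–186 (1976)
24. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
25. Lyons, R.: Determinantal probability measures. Publ. Math. Inst. Hautes Études Sci. **98**, 167–212 (2003)
26. Oguey, C., Duneau, M., Katz, A.: A geometrical approach of quasiperiodic tilings. Commun. Math. Phys. **118**, 99–118 (1988)
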